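# Actor-Critics Need Only $\sqrt T$ Unlabeled States to Achieve $\sqrt T$ Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for actor-critic algorithms with general function approximation pay for exploration through a structural parameter of the MDP, such as the Bellman eluder dimension or the sequential extrapolation coefficient (SEC). Hybrid algorithms usually keep such a parameter. They also use $1/\epsilon^2$ offline transitions, as many as purely offline methods. We show that neither requirement is necessary when the critic class $\mathcal F$ is closed under policy evaluation.

Given $N$ offline *states* per step, without actions, rewards or next states, an optimistic soft actor-critic has regret
$$\widetilde O\Big(\sqrt{CAH^4\,T\log^3|\mathcal F|}+CH\,T\log|\mathcal F|/N\Big)$$
against every policy whose state distributions are at most $C$ times the offline ones. Here $A$ is the number of actions and $H$ is the horizon. No structural parameter or policy class appears. Thus $\widetilde O(1/\epsilon)$ unlabeled states and $\widetilde O(1/\epsilon^2)$ episodes suffice for accuracy $\epsilon$. We prove lower bounds that match in $C$, $A$, $N$ and $T$.

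If a single critic distinguishes between actions at every state, no offline data is needed, and the SEC is automatically $O(A\log|\mathcal F|\log T)$. Our results are statistical, and the algorithm is not computationally efficient.

## 1 Introduction

Guarantees for reinforcement learning (RL) with general function approximation usually rest on two assumptions. The first is representational: the critic class is closed under Bellman backups. The second is structural: the MDP has small Bellman rank (Jiang et al., 2017), Bellman eluder dimension (Jin et al., 2021), or coverability or SEC (Xie et al., 2023). Under assumptions of both kinds, Liu et al. (2023) obtained $1/\epsilon^3$ sample complexity for policy optimization. Tan, Fan and Wei (2025) then gave actor-critics with $1/\epsilon^2$ sample complexity and $\sqrt T$ regret.

The structural assumption cannot simply be dropped. A binary tree with one rewarding leaf has a small complete critic class, yet takes exponentially many episodes to solve (Krishnamurthy et al., 2016; Chen and Jiang, 2019). The natural substitute is offline data that covers a good policy, which is the setting of hybrid RL.

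Existing hybrid guarantees ask a great deal of this data. Suppressing other factors, the NOAH algorithms of Tan et al. (2025) have regret $\sqrt{T\cdot\mathsf{SEC}}+T/\sqrt N$ with $N$ offline transitions. The structural term remains, and $\sqrt T$ regret requires $N\gtrsim T$. Hy-Q (Song et al., 2023) has the same two features. With that much data, pessimistic methods need no interaction at all (Xie et al., 2021).

Song et al. (2024) use offline states alone, but need $1/\epsilon^2$ of them. They also require the offline distribution to be *admissible*, meaning generated by a policy, and they give evidence of hardness otherwise.

**An open problem.** These results leave the statistical role of offline data unsettled.

> *Can an actor-critic with a complete critic class achieve $\sqrt T$ regret with no structural assumption on the MDP? If this takes offline data, how much, and of what kind?*

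| Result | Offline data | Online episodes | Further requirement |
|---|---|---|---|
| Xie et al. (2021) | $1/\epsilon^2$ transitions | None | Finite policy class |
| Song et al. (2023) | $1/\epsilon^2$ transitions | $1/\epsilon^2$ | Low bilinear rank |
| Song et al. (2024) | $1/\epsilon^2$ states | $1/\epsilon^2$ | Admissible data, finite policy class |
| Tan et al. (2025), NORA | None | $1/\epsilon^2$ | Low Bellman eluder dimension |
| Tan et al. (2025), NOAH | $1/\epsilon^2$ transitions | $1/\epsilon^2$ | Low SEC |
| **Corollary 1** | None | $1/\epsilon^2$ | One critic distinguishes actions everywhere |
| **Theorem 3** | $1/\epsilon$ states | $1/\epsilon^2$ | None |

*Table 1: Dependence on $\epsilon$, up to logarithms. Each row assumes a form of completeness, and each row with offline data assumes a form of single-policy coverage. Section 5.3 discusses the differences.*

### 1.1 This paper

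We answer both questions for classes closed under policy evaluation. The starting point is that such a class already constrains the dynamics. On the states where a given critic distinguishes between actions, the occupancy measures of all policies have approximate rank at most $\log_2|\mathcal F|$.

In the easy case, one critic does this at every state. The SEC is then bounded by the size of the class (Theorem 1), so the structural assumption is redundant.

In the hard case, different critics are informative in different places, and the SEC can be exponential. We introduce TOSA (Algorithm 1), a soft actor-critic with a state-dependent temperature. Its critic charges the actor for deviating from the uniform policy. We show that this charge pays for the distribution shift that the deviations cause (Theorem 2).

### 1.2 Extensions to hybrid RL

We use offline states only to choose the temperature. This gives regret $\widetilde O(\sqrt{CAT}+CT/N)$, suppressing the horizon and the class size (Theorem 3). Both terms are necessary until $T$ is exponential in the horizon, and the second remains necessary with fully labeled data (Theorem 4). Interaction therefore reduces the offline requirement from $1/\epsilon^2$ to $1/\epsilon$, and no further.

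**Notation.** For a measure $\nu$ and a function $\phi$, write $\nu(\phi)=\sum_x\nu(x)\phi(x)$. We use $0/0=0$ and $1/0=\infty$. The symbol $O$ hides absolute constants, and $\widetilde O$ also hides powers of $\ln A$ and $\ln T$.

## 2 Problem setting

**Markov decision processes.** The MDP has horizon $H$, countable state sets $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$, and $A\ge2$ actions. Write $P_hv(s,a)$ for the expectation of $v$ at the next state. Rewards may be random, lie in $[0,1]$, and have means $r_h(s,a)$. The total reward of an episode is at most $1$.

Policies are Markov and may be randomized. Let $J(\pi)$ be the value of $\pi$. We write $d_h^\pi$ for the law under $\pi$ of $s_h$ or of $(s_h,a_h)$, according to context. Let $u$ be the uniform policy, and let $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$.

The learner plays $\pi^{(1)},\dots,\pi^{(T)}$, with $T\ge2$, and we abbreviate $d_h^{(t)}=d_h^{\pi^{(t)}}$. Its regret against a policy $\pi^\star$, which need not be optimal, is
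$$\mathrm{Reg}(T;\pi^\star)=\sum_{t=1}^T\big(J(\pi^\star)-J(\pi^{(t)})\big).$$

**RL with function approximation.** The critic class is $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$. Each $\mathcal F_h$ contains at most $F$ functions from state-action pairs to $[0,1]$, where $F\ge2$. Set $\mathcal F_{H+1}=\{0\}$. For a failure probability $\delta\in(0,1)$, define
$$D=\lfloor\log_2F\rfloor,\qquad \iota=\ln(2HF/\delta),\qquad \zeta=\frac1{8DT^5}.$$
The following assumption holds throughout.

**Assumption 1 (Completeness under policy evaluation).** For every $h$, every $f\in\mathcal F_{h+1}$ and every policy $\pi$, the function $r_h+P_hf(\cdot,\pi)$ is within $\zeta$ of a member of $\mathcal F_h$ in the supremum norm.

If an infinite class is exactly closed under these backups, a $\zeta$-cover drawn from it satisfies Assumption 1. For Lipschitz parametric classes, the small scale $\zeta$ costs only a logarithmic factor.

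Tan et al. (2025) generate the auxiliary class for their $Q^\pi$-targeting algorithms from these backups, although their proofs use only the policies their actor can produce. The assumption is stronger than the greedy completeness used for NORA. It is weaker than closure under backups of all bounded functions (Wang et al., 2020).

We use it only through the following consequence, obtained by mixing the uniform and greedy policies at each state:
$$f\in\mathcal F_{h+1},\quad f(\cdot,u)\le v\le\max_af(\cdot,a)\quad\Longrightarrow\quad r_h+P_hv\text{ is within }\zeta\text{ of }\mathcal F_h.\tag{1}$$

**Definition 1 (Active set).** For $f\in\mathcal F_h$, let $\omega_f(s)=\max_af(s,a)-f(s,u)$. The *active set* of $f$ is $R_f=\{s:\omega_f(s)>1/T\}$.

**Measures of complexity.** We compare our results with the following version of the SEC of Xie et al. (2023):
$$\mathsf{SEC}=\max_h\ \sup\ \sum_{t=1}^T\frac{d_h^{(t)}(e_t)^2}{1\vee\sum_{i<t}d_h^{(i)}(e_t^2)}.$$
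The supremum is over all sequences of policies and of functions with $|e_t|\le2$. The usual definition restricts $e_t$ to Bellman errors and is no larger.

For a fixed sequence of policies, define
$$n_h^{(t)}=\frac1T\sum_{i=1}^Td_h^{(i)}+\sum_{i=1}^td_h^{(i)},\qquad \Phi_h^{(t)}=\sum_{s,a}\frac{d_h^{(t)}(s,a)^2}{n_h^{(t)}(s,a)}.$$
The quantity $\Phi_h^{(t)}$ measures distribution shift in episode $t$, and appears only in the analysis. For $|e|\le2$, Cauchy–Schwarz gives
$$d_h^{(t)}(|e|)^2\le n_h^{(t)}(e^2)\,\Phi_h^{(t)}\le\Big(8+\sum_{i<t}d_h^{(i)}(e^2)\Big)\Phi_h^{(t)}.\tag{2}$$
Since $n_h^{(T)}=(1+T)n_h^{(0)}$ and $1-1/y\le\ln y$, we also have
$$\sum_{t=1}^T\frac{d_h^{(t)}(s,a)}{n_h^{(t)}(s,a)}\le\ln(1+T)\qquad\text{for all }s,a.\tag{3}$$

**Soft actors and critics.** Fix inverse temperatures $\eta_h:\mathcal S_h\to[0,\infty)$. A critic $f\in\mathcal F_h$ defines an actor, a deviation cost and a soft value:
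$$\pi^f(a|s)\propto e^{\eta_h(s)f(s,a)},\qquad c^f(s)=\frac{\mathrm{KL}(\pi^f(\cdot|s)\,\|\,u)}{\eta_h(s)},\qquad V^f(s)=f(s,\pi^f)-c^f(s).$$
Where $\eta_h=0$, the actor is uniform and $c^f=0$. At step $H+1$ we set $V^0=0$.

Where $\eta_h(s)>0$, the actor maximizes $f(s,p)-\mathrm{KL}(p\|u)/\eta_h(s)$ over distributions $p$. Comparing it with the uniform and greedy distributions gives, at every state,
$$f(s,u)\le V^f(s)\le\max_af(s,a),\qquad \max_af(s,a)-V^f(s)\le\min\Big\{\omega_f(s),\frac{\ln A}{\eta_h(s)}\Big\}.\tag{4}$$
In particular, (1) applies to $v=V^f$ for every choice of temperatures.

## 3 Exploration without structure – The easy case

Suppose the transitions into $R_f$ had $k$ independent directions. Switching between the uniform and greedy actions on $k$ suitable subsets of $R_f$ would produce $2^k$ different backups. The class must contain all of them, so $k\le\log_2F$. The next lemma is a robust version of this argument.

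**Lemma 1 (Active sets have low rank).** *Fix $h$, a critic $f\in\mathcal F_h$, any $T$ policies, and sets $B_1,\dots,B_T\subseteq R_f$. The matrix $M_{it}=d_h^{(i)}(B_t)$ is entrywise within $1/(2T^4)$ of a matrix of rank at most $D$.*

The closest earlier result is due to Weisz et al. (2023). They show that an MDP with linear action values becomes essentially a linear MDP once the states where actions hardly matter are skipped. Lemma 1 carries that idea to arbitrary classes by counting.

**Theorem 1 (Completeness bounds the SEC).** *If each $\mathcal F_h$ contains a critic $f$ with $R_f=\mathcal S_h$, then*
$$\mathsf{SEC}\le18AD\ln(1+T).$$

*Proof sketch.* Let $B_t$ be the states where $d_h^{(t)}$ is the largest of the $T$ occupancies. Then $M$ is a stochastic matrix with trace $\sum_s\max_td_h^{(t)}(s)$. Its approximate rank is at most $D$, so its trace is at most $2D$. Now apply (2) and (3). Appendix A has the details. ∎

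**A good case.** The condition can be checked without knowing the MDP. For large $T$, it holds whenever each $\mathcal F_h$ contains a fixed nonconstant function of the action alone. A network with a separate output bias for each action is an example.

**A limitation.** Greedy completeness does not suffice. Adding the functions $f(s,a)=a$ and $f\equiv1$ to the tree class of Appendix C.2 preserves closure under greedy backups, and the tree remains exponentially hard. Without the additions, the same example shows that the condition in Theorem 1 cannot be removed.

## 4 Exploration without structure – The hard case

### 4.1 Challenges and algorithm design

In general there can be exponentially many disjoint active sets. One could select $k$ of them, act uniformly elsewhere, and learn the selected sets with about $k/\epsilon^2$ episodes. However, we will need to select every set that the comparator visits with probability $\epsilon$. There can be $1/\epsilon$ such sets, which leads to $1/\epsilon^3$ episodes.

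This approach learns more than it must. Suppose the comparator spends mass $1/k$ on each of $k$ sets, and the true critic is active on only one of them. An error of size $k\epsilon$ on that set is then harmless. Greedy optimism nevertheless pursues every possible gain of size $\epsilon$, because some other policy may reach that set with probability one.

**A way forward.** We use the temperature to state how much accuracy each state deserves. Given nonnegative weights $w_h$ on $\mathcal F_h$, set
$$\eta_h(s)=\sum_{g\in\mathcal F_h}w_h(g)\,\mathbf 1\{s\in R_g\}.\tag{5}$$
The actor then largely ignores advantages below $1/\eta_h(s)$. Since $\eta_h$ is a weighted sum of indicators of low-rank sets, the cost of exploration will depend only on the total weight.

---

**Algorithm 1: Tempered Optimistic Soft Actor-critic (TOSA)**

**Input:** class $\mathcal F$ and weights $w_1,\dots,w_H$. Define $\eta_h$ by (5) and set $\beta=132\iota$.

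For episodes $t=1,\dots,T$:

1. Using the observed transitions, define
$$\mathcal L_h^{(t)}(g,f')=\sum_{i<t}\big(g(s_h^{(i)},a_h^{(i)})-r_h^{(i)}-V^{f'}(s_{h+1}^{(i)})\big)^2.$$
2. Form the confidence set
$$\mathcal F^{(t)}=\Big\{f\in\mathcal F:\ \mathcal L_h^{(t)}(f_h,f_{h+1})\le\min_{g\in\mathcal F_h}\mathcal L_h^{(t)}(g,f_{h+1})+\beta\ \text{ for all }h\Big\}.$$
3. Choose the critic $f^{(t)}\in\arg\max_{f\in\mathcal F^{(t)}}V^{f_1}(s_1)$.
4. Play the actor $\pi_h^{(t)}(a|s)\propto\exp\big(\eta_h(s)f_h^{(t)}(s,a)\big)$ for one episode.

---

### 4.2 Regret bound for TOSA

**Theorem 2 (Regret bound for TOSA).** *Let $\Lambda>0$, and suppose $\sum_gw_h(g)\le\Lambda$ for every $h$. With probability at least $1-\delta/2$, every policy $\pi^\star$ satisfies*
$$\mathrm{Reg}(T;\pi^\star)\le T\sum_{h=1}^Hb_h(\pi^\star)+O\Big(\Lambda AH^3\iota^2\ln^3T+\sqrt{H^3\iota T}\Big),$$
*where*
$$b_h(\pi^\star)=\max_{f\in\mathcal F_h}d_h^{\pi^\star}\Big(\mathbf 1_{R_f}\min\Big\{1,\frac{\ln A}{\eta_h}\Big\}\Big).$$

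The bias $b_h$ involves one active set at a time, rather than their union. This is what will make it small in the hybrid setting.

*Proof sketch.* Define the Bellman errors and the total deviation cost by
$$e_h^{(t)}=f_h^{(t)}-r_h-P_hV^{f_{h+1}^{(t)}},\qquad \mathcal K=\sum_{t,h}d_h^{(t)}\big(c^{f_h^{(t)}}\big).$$
The regret decomposes exactly as
$$\mathrm{Reg}(T;\pi^\star)=\underbrace{\sum_t\big(J(\pi^\star)-V^{f_1^{(t)}}(s_1)\big)}_{\text{bounded by optimism}}+\underbrace{\sum_{t,h}d_h^{(t)}\big(e_h^{(t)}\big)}_{\text{Bellman error}}-\mathcal K.\tag{6}$$
The last term is a credit, because the critic subtracts a cost that the learner never pays. The first term is at most $T\sum_hb_h+2H$. By (2), the second is $O(\sqrt\iota)\sum_{t,h}(\Phi_h^{(t)})^{1/2}$. Lemma 2 bounds it in terms of $\sqrt{\mathcal K}$, so the credit absorbs it. Appendix B has the details. ∎

**Lemma 2 (The deviation cost controls distribution shift).** *Under the weight condition of Theorem 2, the actors of any sequence of critics satisfy, for every $h$,*
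$$\sum_{t=1}^T\sqrt{\Phi_h^{(t)}}=O\Big(\sqrt{HT}+\sqrt{\Lambda AHD\,\mathcal K\ln^3T}\Big).$$

This deterministic inequality takes the place of the structural assumption. Distribution shift grows only where the current actor differs from the average of the actors so far, and the growth is proportional to $d_h^{(t)}/n_h^{(t)}$. Lemma 1 shows that this ratio is usually small where $\eta_h$ is large. Where $\eta_h$ is small, any difference between actors is expensive and is recorded in $\mathcal K$.

**Corollary 1 (No offline data).** *Suppose that, at each step, $k$ active sets cover the union of all active sets. With suitable weights, TOSA has regret $\widetilde O(\sqrt{kAH^4\iota^2T})$ against every policy, with probability at least $1-\delta/2$. In the easy case, $k=1$.*

*Proof.* Give each of the $k$ critics weight $\Lambda/k$. Then $b_h\le k\ln A/\Lambda$. Take $\Lambda=\sqrt{kT/(AH^2\iota^2)}$. ∎

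### 4.3 Further comments on the design of TOSA

**The policy class does not grow.** Like NORA, TOSA targets an optimal value function, here the soft one. Its actor is determined by one critic, so concentration needs only a union bound over pairs of critics.

**Origins of the ingredients.** The confidence sets and global optimism come from GOLF (Jin et al., 2021). The soft backup is that of soft actor-critic (Haarnoja et al., 2018), and Hu et al. (2021) proposed state-dependent temperatures based on counts. Zhao et al. (2025) use KL regularization to obtain fast rates under an eluder condition. Here regularization serves to remove the structural condition.

## 5 Extension to hybrid RL

For each $h$, the learner now receives $N$ independent states from an unknown distribution $\mu_h$. The distributions need not be generated by a policy. Samples at different steps may be dependent.

**Definition 2 (Single-policy coverage).** A policy $\pi^\star$ is *$C$-covered* if $d_h^{\pi^\star}(s)\le C\mu_h(s)$ for all $h$ and $s$.

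### 5.1 Learning the temperature from unlabeled states

We want every active set to have small average temperature under $\mu_h$. Each offline state therefore increases the weights of the critics that are active there, by a factor that depends on its current temperature. The update is adapted from online set cover (Alon et al., 2003) and Soft-Bayes (Orseau et al., 2017).

---

**Algorithm 2: Weights from offline states, for step $h$**

1. Set $w_h(g)=N/|\mathcal F_h|$ for all $g\in\mathcal F_h$.
2. For each offline state $x$ in turn, compute $\eta_h(x)$ from (5). Then multiply $w_h(g)$ by $1+\min\{1,1/\eta_h(x)\}$ for every $g$ with $x\in R_g$.

---

**Lemma 3 (Learned temperatures).** *The final weights sum to at most $2N$ at each step. With probability at least $1-\delta/2$,*
$$\mu_h\big(\mathbf 1_{R_f}\min\{1,1/\eta_h\}\big)\le4\iota/N\qquad\text{for all }h\text{ and }f\in\mathcal F_h.$$

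Combining this with Theorem 2 gives our main result.

**Theorem 3 (Hybrid regret bound).** *Run TOSA with the weights of Algorithm 2. With probability at least $1-\delta$, for every $C$ and every $C$-covered policy $\pi^\star$,*
$$\mathrm{Reg}(T;\pi^\star)=O\Big(\frac{CH\iota\ln(eA)\,T}{N}+NAH^3\iota^2\ln^3T\Big).\tag{7}$$
*For a given $C$, using at most $\lceil\sqrt{CT/(AH^2\iota)}\rceil$ of the $N$ available states per step yields*
$$\mathrm{Reg}(T;\pi^\star)=\widetilde O\Big(\sqrt{CAH^4\iota^3T}+\frac{CH\iota\,T}{N}\Big).\tag{8}$$
*In particular, the uniform mixture of the played policies is within $\epsilon$ of every $C$-covered policy for some*
$$N=\widetilde O(CH\iota/\epsilon),\qquad T=\widetilde O(CAH^4\iota^3/\epsilon^2).$$

The proofs are in Appendix C.1. Partial coverage is also allowed. For an arbitrary policy $\pi^\star$ and any $C\ge1$, the same proof gives (7) with the additional term $T\sum_h\|(d_h^{\pi^\star}-C\mu_h)_+\|_1$.

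### 5.2 Both rates are optimal

**Theorem 4 (Lower bounds).** *In each case below there are a critic class and a family of instances satisfying Assumption 1, each with a $C$-covered optimal policy. Every learner that returns a policy after $T$ episodes has at least the stated expected suboptimality on some instance.*

1. *Let $C\ge1$, let $m$ be a positive integer, and suppose $T<2^{H-2}$. One can take $A=2$ and $\ln F=O(m(H+\ln m))$. Even if the offline samples include actions, rewards and next states, the suboptimality is at least*
$$\frac14\min\Big\{1,\frac{Cm}{2HN}\Big\}.$$
2. *Let $C$ be a power of two, and suppose $H\ge1+\log_2C$. One can take $\ln F=O(\ln(CAT))$. Even if $\mu$ is known, the suboptimality is at least*
$$\frac1{32}\min\Big\{1,\sqrt{CA/T}\Big\}.$$

The returned policy may be a mixture, so multiplying by $T$ gives regret lower bounds. Appendix C.2 has the proof.

### 5.3 Discussion

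**Quality of the regret bound.** Theorems 3 and 4 identify the minimax rate as
$$\min\Big\{1,\ \sqrt{CA/T}+C/N\Big\},$$
up to logarithms and powers of $H$ and $\ln F$, in the range covered by Theorem 4. The offline term is also sharp in $\ln F$. In particular, order $\sqrt T$ offline samples are necessary and sufficient for $\sqrt T$ regret, and they need no labels.

**Comparison with prior work.** Relative to NOAH, Theorem 3 removes the SEC, replaces $T/\sqrt N$ by $T/N$, and discards the labels. Unlike Song et al. (2024), it needs no admissibility. Their hardness examples concern reproducing $\mu$, which TOSA never attempts. Unlike policy search by dynamic programming (Bagnell et al., 2003), it needs no resets. Rates of $1/N$ are familiar in imitation learning (Rajaraman et al., 2020), where the data supplies the expert's actions.

These gains have costs. NOAH avoids optimism, depends only logarithmically on $A$, and measures coverage through Bellman errors, which can be more favorable than a density ratio. Hy-Q and the $Q^\star$-targeting version of NOAH also require only greedy completeness. By Theorem 4, polynomial dependence on $A$ is unavoidable with unlabeled data.

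## 6 Conclusions and future work

Completeness under policy evaluation limits the cost of exploration wherever a critic distinguishes between actions. The remaining difficulty is to decide which of these regions deserve attention. We showed that $\widetilde O(1/\epsilon)$ unlabeled states settle this, that fewer cannot, and that a soft actor-critic then learns at the optimal online rate.

Several questions remain. The powers of $H$ and $\ln F$ are probably not optimal. The precision required in Assumption 1 excludes classes whose metric entropy grows polynomially. We also do not know whether the same two rates can be attained with regression oracles in place of global optimism.

## Appendix A. Proofs for Theorem 1

### A.1 Active sets have low rank (Proof of Lemma 1)

For $h=1$, all rows of $M$ are equal. Let $h\ge2$. For $B\subseteq\mathcal S_h$, define $z(B)\in\mathbb R^T$ and a function $v_B$ by
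$$z(B)_i=d_h^{(i)}(\omega_f\mathbf 1_B),\qquad v_B=f(\cdot,u)+\omega_f\mathbf 1_B.$$
By (1), some $g_B\in\mathcal F_{h-1}$ is within $\zeta$ of $r_{h-1}+P_{h-1}v_B$. Moreover,
$$z(B)_i-z(B')_i=d_{h-1}^{(i)}(P_{h-1}v_B-P_{h-1}v_{B'}).$$
Hence $g_B=g_{B'}$ implies $\|z(B)-z(B')\|_\infty\le2\zeta$. At most $F$ of these vectors can therefore be pairwise more than $2\zeta$ apart. All distances below use this norm.

Construct disjoint finite sets $E_1,E_2,\dots$ as follows. Let $U_k$ be the span of $z(E_1),\dots,z(E_k)$, with $U_0=\{0\}$. Consider the finite sets $E$ disjoint from $E_1,\dots,E_k$ with $\mathrm{dist}(z(E),U_k)>2\zeta$. If there is one, let $E_{k+1}$ be minimal among them under inclusion. Otherwise stop.

Take two distinct unions of $E_1,\dots,E_k$, and let $j$ be the largest index on which they differ. Their vectors differ by $\pm z(E_j)$ plus an element of $U_{j-1}$, so they are more than $2\zeta$ apart. Thus $2^k\le F$. The construction stops at some $k\le D$, and we write $U=U_k$.

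Any set $B$ splits into the sets $B\cap E_j$ and a remainder. If $B\cap E_j=E_j$, its vector lies in $U$. Otherwise its vector is within $2\zeta$ of $U$, by minimality. The vector of the remainder is within $2\zeta$ of $U$ by the stopping rule, passing to a limit if the remainder is infinite. Therefore
$$\mathrm{dist}(z(B),U)\le2(D+1)\zeta\le4D\zeta.$$

Any $\phi:\mathcal S_h\to[0,1]$ equals $\int_0^1\mathbf 1\{\phi>y\}\,dy$. By convexity of distance, the vector $(d_h^{(i)}(\omega_f\phi))_i$ is also within $4D\zeta$ of $U$.

Apply this to $\phi=\mathbf 1_{B_t}/(T\omega_f)$, which takes values in $[0,1]$ because $B_t\subseteq R_f$. Column $t$ of $M$ is then within $4DT\zeta=1/(2T^4)$ of $U$. ∎

### A.2 Bounding the SEC

Fix $h$ and $T$ policies. Partition $\mathcal S_h$ into sets $B_t$ on which $d_h^{(t)}$ is largest. The matrix $M_{it}=d_h^{(i)}(B_t)$ is nonnegative and has row sums $1$.

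Let $L$ be its approximation from Lemma 1. The absolute row sums of $L$ are at most $3/2$, so its eigenvalues have modulus at most $3/2$. At most $D$ of them are nonzero. Hence
$$\sum_s\max_td_h^{(t)}(s)=\mathrm{tr}\,M\le\mathrm{tr}\,L+\tfrac12\le2D.$$
By (3),
$$\sum_t\Phi_h^{(t)}\le\sum_{s,a}\Big(\max_id_h^{(i)}(s)\Big)\sum_t\frac{d_h^{(t)}(s,a)}{n_h^{(t)}(s,a)}\le2AD\ln(1+T).$$
By (2), the $t$-th term in the definition of the SEC is at most $9\Phi_h^{(t)}$. This proves Theorem 1. ∎

## Appendix B. Proofs for Theorem 2

We work on the event of Lemma 6 in Appendix D, which has probability at least $1-\delta/2$.

### B.1 Regret decomposition

The definitions of the soft value and the Bellman error give
$$d_h^{(t)}\big(V^{f_h^{(t)}}\big)=d_h^{(t)}\big(e_h^{(t)}+r_h\big)-d_h^{(t)}\big(c^{f_h^{(t)}}\big)+d_{h+1}^{(t)}\big(V^{f_{h+1}^{(t)}}\big).$$
Summing over $h$ yields
$$V^{f_1^{(t)}}(s_1)-J(\pi^{(t)})=\sum_hd_h^{(t)}\big(e_h^{(t)}-c^{f_h^{(t)}}\big).$$
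Summing over $t$ proves (6). Note that $|e_h^{(t)}|\le2$, and that $0\le c^f\le1$ by (4).

### B.2 Asserting optimism

Set $g_{H+1}=0$. Using (1) and (4), choose $g_h\in\mathcal F_h$ within $\zeta$ of $r_h+P_hV^{g_{h+1}}$, for $h=H,\dots,1$. By Lemma 6(i), $g\in\mathcal F^{(t)}$ for all $t$. Consequently,
$$\begin{aligned}
J(\pi^\star)-V^{f_1^{(t)}}(s_1)&\le J(\pi^\star)-V^{g_1}(s_1)\\
&=\sum_hd_h^{\pi^\star}\big(r_h+P_hV^{g_{h+1}}-V^{g_h}\big)\\
&\le H\zeta+\sum_hd_h^{\pi^\star}\Big(\max_ag_h(\cdot,a)-V^{g_h}\Big).
\end{aligned}$$
By (4), the last integrand is at most $1/T$ outside $R_{g_h}$, and at most $\min\{1,\ln A/\eta_h\}$ inside it. The first term of (6) is therefore at most
$$T\sum_hb_h(\pi^\star)+2H.\tag{9}$$

### B.3 Bounding the Bellman error under the learned policies

For the following proofs, define the visitation ratio, the average actor and their divergence from the current actor:
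$$q_h^{(t)}(s)=\frac{d_h^{(t)}(s)}{n_h^{(t)}(s)},\qquad \bar\pi_h^{(t)}(a|s)=\frac{n_h^{(t)}(s,a)}{n_h^{(t)}(s)},\qquad \chi_h^{(t)}(s)=\sum_a\frac{\big(\pi_h^{(t)}(a|s)-\bar\pi_h^{(t)}(a|s)\big)^2}{\bar\pi_h^{(t)}(a|s)}.$$
States that none of the $T$ policies visits are omitted. At all other states the denominators are positive, because the actors have full support. Lemmas 4 and 5, used below, are proved in B.4.

**Proof of Lemma 2.** *Step 1: a chain rule.* Fix $t$ and drop it from the notation. Splitting each state-action measure into its state and action parts gives
$$\Phi_h=d_h(q_h)+d_h(q_h\chi_h).$$
The measures $d_{h+1}$ and $n_{h+1}$ are the images of $d_h$ and $n_h$ under $P_h$. By Cauchy–Schwarz,
$$\frac{d_{h+1}(s')^2}{n_{h+1}(s')}\le\sum_{s,a}\frac{d_h(s,a)^2}{n_h(s,a)}P_h(s'|s,a).$$
Summing over $s'$ gives $d_{h+1}(q_{h+1})\le\Phi_h$. Since $d_1(q_1)=1/(t+1)$, induction yields
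$$\Phi_h^{(t)}\le\frac1{t+1}+\sum_{k=1}^Hd_k^{(t)}\big(q_k^{(t)}\chi_k^{(t)}\big).\tag{10}$$
We also have $q_k\le1$, and
$$q_k(s)\chi_k(s)\le\sum_a\pi_k(a|s)\frac{d_k(s,a)}{n_k(s,a)}\le1.\tag{11}$$

*Step 2: the visitation ratio.* Fix $k$. For $g\in\mathcal F_k$, let $\ell_{t,g}$ be the numbers given by Lemma 4. Define
$$X_{t,g}=R_g\cap\{q_k^{(t)}>\ell_{t,g}\},\qquad X_t=\Big\{s:\sum_gw_k(g)\mathbf 1_{X_{t,g}}(s)>\frac\Lambda T\Big\}.$$
Each $X_{t,g}$ has $d_k^{(t)}$-mass at most $T^{-2}$. Markov's inequality gives $d_k^{(t)}(X_t)\le1/T$.

Since $\mathbf 1_{R_g}q_k^{(t)}\le\ell_{t,g}+\mathbf 1_{X_{t,g}}$, every state $s$ outside $X_t$ satisfies
$$\eta_k(s)q_k^{(t)}(s)\le y_{t,k}:=\frac\Lambda T+\sum_gw_k(g)\ell_{t,g}.$$
By Lemma 4,
$$\sum_{t,k}y_{t,k}=O(\Lambda HD\ln^2T).\tag{12}$$

*Step 3: the deviation cost.* Where $\eta_k=0$, all actors are uniform and $\chi_k^{(t)}=0$. Put $z_{t,k}=d_k^{(t)}(\chi_k^{(t)}/\eta_k)$. Using (11) on $X_t$ and Step 2 elsewhere gives
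$$d_k^{(t)}\big(q_k^{(t)}\chi_k^{(t)}\big)\le\frac1T+y_{t,k}z_{t,k}.\tag{13}$$
Apply Lemma 5 at each state with $\eta_k(s)>0$, divide by $\eta_k(s)$, and sum over $s$ and $k$. This gives
$$\sum_{t,k}z_{t,k}=O(A\mathcal K\ln T).\tag{14}$$

*Step 4: summation.* By (10), (13) and Cauchy–Schwarz,
$$\sum_t\sqrt{\Phi_h^{(t)}}\le2\sqrt T+\sqrt{HT}+\sum_{t,k}\sqrt{y_{t,k}z_{t,k}}\le3\sqrt{HT}+\sqrt{\Big(\sum_{t,k}y_{t,k}\Big)\Big(\sum_{t,k}z_{t,k}\Big)}.$$
Substituting (12) and (14) completes the proof. ∎

**Proof of Theorem 2.** Lemma 6(ii) and (2) give $d_h^{(t)}(|e_h^{(t)}|)\le\sqrt{(8+4\beta)\Phi_h^{(t)}}$. Since $D\le2\iota$, Lemma 2 implies
$$\sum_{t,h}d_h^{(t)}\big(e_h^{(t)}\big)\le O\big(\sqrt{H^3\iota T}\big)+\sqrt{\Gamma\mathcal K},\qquad \Gamma=O(\Lambda AH^3\iota^2\ln^3T).$$
Insert this and (9) into (6), and use $\sqrt{\Gamma\mathcal K}-\mathcal K\le\Gamma/4$. ∎

### B.4 Auxiliary lemmas

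The first lemma combines Lemma 1 with the elliptical potential argument and the grouping argument of Russo and Van Roy (2013).

**Lemma 4 (Visitation ratios on an active set).** *Fix $h$, a critic $g\in\mathcal F_h$ and any $T$ policies. There are numbers $\ell_1,\dots,\ell_T\in[0,1]$ such that*
$$d_h^{(t)}\big(R_g\cap\{q_h^{(t)}>\ell_t\}\big)\le T^{-2}\quad\text{for all }t,\qquad \sum_t\ell_t=O(D\ln^2T).$$

*Proof.* Let $\ell_t$ be the smallest nonnegative number with the first property. It exists by right-continuity, and is at most $1$.

Consider only the indices with $\ell_t>0$. By minimality, $B_t=R_g\cap\{q_h^{(t)}\ge\ell_t\}$ satisfies
$$n_h^{(t)}(B_t)\ge d_h^{(t)}(B_t)\ge T^{-2}.$$
Define $M_{it}=d_h^{(i)}(B_t)/n_h^{(t)}(B_t)$. The definitions give
$$M_{tt}\ge\ell_t,\qquad \sum_{i<t}M_{it}\le1,\qquad 0\le M_{it}\le T.$$
Rescaling the columns in Lemma 1 shows that $M$ is entrywise within $1/(2T^2)$ of a matrix $L$ of rank at most $D$.

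Fix $\lambda\in[1/T,1]$. Distribute the indices with $\ell_t>\lambda$, in increasing order, among $\lceil1/\lambda\rceil$ groups. Place $t$ in a group whose current members have the smallest sum $\sum_iM_{it}$. That sum is at most $\lambda$. For each group $G$ and each $t\in G$, it follows that
$$L_{tt}\ge\lambda/2,\qquad \sum_{i\in G,\ i<t}|L_{it}|\le3\lambda/2.$$

Let $x_i$ be row $i$ of $L$, and let $\Sigma_t=\lambda^2I+\sum_{i\in G,\,i<t}x_ix_i^\top$. Then $(\Sigma_t)_{tt}\le4\lambda^2$. By Cauchy–Schwarz,
$$x_t^\top\Sigma_t^{-1}x_t\ge L_{tt}^2/(\Sigma_t)_{tt}\ge1/16.$$
The rows span at most $D$ dimensions, and $\sum_i\|x_i\|_2^2\le4T^4$. The matrix determinant lemma therefore gives
$$(17/16)^{|G|}\le\det\Big(I+\lambda^{-2}\sum_{i\in G}x_ix_i^\top\Big)\le(1+4T^6)^D.$$

Thus $|G|=O(D\ln T)$, and $O(D\ln T)/\lambda$ bounds the number of indices with $\ell_t>\lambda$. Finally,
$$\sum_t\ell_t\le1+\int_{1/T}^1\#\{t:\ell_t>\lambda\}\,d\lambda=O(D\ln^2T).\qquad∎$$

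**Lemma 5 (Actor drift at one state).** *For every $h$ and $s$,*
$$\sum_td_h^{(t)}(s)\chi_h^{(t)}(s)\le8A\big(5+\ln(1+T)\big)\sum_td_h^{(t)}(s)\,\mathrm{KL}\big(\pi_h^{(t)}(\cdot|s)\,\|\,u\big).$$

*Proof.* Fix an action $a$. Write
$$\alpha_t=d_h^{(t)}(s),\qquad n_t=n_h^{(t)}(s),\qquad p_t=\pi_h^{(t)}(a|s),\qquad \bar p_t=\bar\pi_h^{(t)}(a|s),$$
and let $Z_a=\sum_t\alpha_t(\sqrt{p_t}-\sqrt{1/A})^2$.

The number $\bar p_t$ is the average of $p_1,\dots,p_T$ with weights $\alpha_{i,t}=\alpha_i(1/T+\mathbf 1\{i\le t\})$. These weights sum to $n_t$ and satisfy $\alpha_{i,t}\le2\alpha_i$. We bound $\sum_t\alpha_t(p_t-\bar p_t)^2/\bar p_t$ in two parts.

*Rounds with $\bar p_t\ge1/(4A)$.* Let $S_t=\min_y\sum_i\alpha_{i,t}(p_i-y)^2$. The minimum is attained at $\bar p_t$, so
$$S_t\ge S_{t-1}+\alpha_t(p_t-\bar p_t)^2.$$
Since $(p-p')^2\le4(\sqrt p-\sqrt{p'})^2$ on $[0,1]$, taking $y=1/A$ shows that $S_T\le8Z_a$. These rounds contribute at most $4AS_T\le32AZ_a$.

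*Rounds with $\bar p_t<1/(4A)$.* The function $p\mapsto(\sqrt p-\sqrt{1/A})^2$ is convex and exceeds $1/(4A)$ at $\bar p_t$. Jensen's inequality gives $n_t\le8AZ_a$. Applying this to the last such round shows that the $\alpha_t$ of these rounds sum to at most $8AZ_a$.

Since $(p_t-\bar p_t)^2\le p_t+\bar p_t$, each of these rounds contributes at most
$$\alpha_t+\frac{\alpha_tp_t}{\bar p_t}=\alpha_t+n_t\frac{d_h^{(t)}(s,a)}{n_h^{(t)}(s,a)}.$$
By (3), their total is at most $8AZ_a(1+\ln(1+T))$.

Add the two parts and sum over $a$. The result follows from the standard inequality $\sum_a(\sqrt{\pi(a)}-\sqrt{u(a)})^2\le\mathrm{KL}(\pi\|u)$. ∎

## Appendix C. Proofs for the hybrid guarantees

### C.1 Proofs for Theorem 3

**Proof of Lemma 3.** Fix $h$. The total weight starts at $N$. Processing $x$ increases it by $\eta_h(x)\min\{1,1/\eta_h(x)\}\le1$, so it ends at most at $2N$.

Fix $f\in\mathcal F_h$. Let $\phi_i$ be the function $\mathbf 1_{R_f}\min\{1,1/\eta_h\}$ just before the $i$-th state $x_i$ is processed. Comparing the final and initial weights of $f$ gives
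$$\prod_{i=1}^N\big(1+\phi_i(x_i)\big)\le2F.$$

The function $\phi_i$ depends only on earlier samples, and $1/(1+y)\le1-y/2$ on $[0,1]$. Hence
$$\mathbb E\prod_{i=1}^N\frac{\exp(\mu_h(\phi_i)/2)}{1+\phi_i(x_i)}\le1.$$
By Markov's inequality, with probability at least $1-\delta/(2HF)$,
$$\sum_i\mu_h(\phi_i)\le2\ln(4HF^2/\delta)\le4\iota.$$
Weights only increase, so the final function is at most every $\phi_i$. Divide by $N$ and take a union bound over $h$ and $f$. ∎

**Proof of Theorem 3.** Condition on the offline data and apply Theorem 2 with $\Lambda=2N$. For every $\eta\ge0$,
$$\min\{1,\ln A/\eta\}\le\ln(eA)\min\{1,1/\eta\}.$$
On the event of Lemma 3, every $C$-covered policy therefore has $b_h(\pi^\star)\le4C\iota\ln(eA)/N$.

The term $\sqrt{H^3\iota T}$ is at most a constant times the geometric mean of the two terms in (7), because $C\ge1$. This proves (7).

If $CT<AH^2\iota$, then (8) follows from the trivial bound $\mathrm{Reg}\le T$. Otherwise, substitute the stated number of states into (7).

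Finally, the suboptimality of the uniform mixture is $\mathrm{Reg}/T$. Choose $N$ to make the first term of (7) at most $\epsilon T/2$, and then choose $T$ to do the same for the second. ∎

### C.2 Proofs for Theorem 4

**Part 1.** We use $m$ copies of the standard tree construction. Let $p=\min\{1,Cm/(2HN)\}$. From $s_1$, either action leads to the root of each tree with probability $p/m$, and otherwise to a rewardless sink.

Within tree $j$, the state records the binary actions taken since the root. At step $H$, the reward is $1$ if these $H-1$ actions spell a hidden string $\theta_j$. All other rewards are zero, so the optimal value is $p$.

Let $\pi^\star$ follow the hidden strings. Put $\mu_1=\delta_{s_1}$ and
$$\mu_h=\frac1Cd_h^{\pi^\star}+\Big(1-\frac1C\Big)\delta_{\mathrm{sink}}\qquad(h\ge2).$$
Then $\pi^\star$ is $C$-covered. Labeled samples use the actions of $\pi^\star$.

At step $1$, the critics are the constants in $[0,1]$. At later steps, they are the $[0,1]$-valued functions that vanish at the sink and are nonzero on at most one state-action pair per tree. This class does not depend on the hidden strings. It contains the final reward, and it is closed under all policy backups because each non-root node has one parent pair.

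Rounding values to a grid gives a $\zeta$-cover of log-size $O(m(H+\ln(1/\zeta)))$. Since $T<2^H$, Assumption 1 holds with $\ln F=O(m(H+\ln m))$.

Draw the hidden strings independently and uniformly. With probability at least $1-HNp/(Cm)\ge1/2$, no offline sample from steps $2,\dots,H$ lies in tree $j$. Conditionally on this event, $\theta_j$ is uniform and independent of the offline data and the other strings.

Until the learner plays $\theta_j$ in tree $j$, its observations are the same as if that tree had no reward. It makes at most $T$ guesses there. One run of the returned policy from that root makes one more. The probability that any guess is correct is at most $(T+1)2^{-(H-1)}\le1/2$.

Each tree therefore contributes at least $p/(4m)$ to the expected suboptimality. Summing over the trees proves the claim.

**Part 2.** Use a deterministic binary tree with $C$ leaves, in which action $a$ leads to child $a\bmod2$. Add single-state steps before the root so that the leaves occur at step $H$. Each of the $K=CA$ leaf-action pairs gives a Bernoulli reward of mean $1/2$, except for one unknown pair of mean $1/2+\Delta$, where
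$$\Delta=\tfrac14\min\{1,\sqrt{K/T}\}.$$
Let $\mu_h$ be uniform on $\mathcal S_h$. It is the same in every instance, and every policy is $C$-covered.

The critics are the functions $1/2+c\mathbf 1_E$ with $c\in[0,1/2]$. At step $H$, the set $E$ is a single pair. At earlier steps, it consists of the pairs leading to one node. This class is closed under policy backups, and it has a $\zeta$-cover with $\ln F=O(\ln(CAT))$.

The problem is now a $K$-armed bandit, and we follow Auer et al. (2002). Let $\mathbb P_j$ be the law when arm $j$ is best, and $\mathbb P_0$ the law when all means are $1/2$. Let $T_j$ count the pulls of arm $j$, and let $\hat\jmath$ be the arm reached by one run of the returned policy.

Since $\Delta\le1/4$, we have $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le4\Delta^2\,\mathbb E_0T_j$. The inequalities of Pinsker and Jensen give
$$\frac1K\sum_j\mathbb P_j(\hat\jmath=j)\le\frac1K+\sqrt{\frac{2\Delta^2T}K}\le\frac12+\frac{\sqrt2}4<\frac78.$$
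Some instance therefore has expected suboptimality at least $\Delta/8$. ∎

## Appendix D. Concentration of the empirical loss

The following is the usual guarantee for GOLF confidence sets (Jin et al., 2021), applied to soft backups. The temperatures are fixed before interaction begins.

**Lemma 6.** *With probability at least $1-\delta/2$, the following hold for all $t$, $h$, $g\in\mathcal F_h$ and $f'\in\mathcal F_{h+1}$. Write $\bar g=r_h+P_hV^{f'}$, and say that $g$ passes if $\mathcal L_h^{(t)}(g,f')\le\min_{g'\in\mathcal F_h}\mathcal L_h^{(t)}(g',f')+\beta$.*

*(i) If $\|g-\bar g\|_\infty\le\zeta$, then $g$ passes.*

*(ii) If $g$ passes, then $\sum_{i<t}d_h^{(i)}((g-\bar g)^2)\le4\beta$.*

*Proof.* Fix $h$, $g$ and $f'$. Let $Y_i\in[0,2]$ be the regression target in episode $i$, and put
$$X_i=\big(g(s_h^{(i)},a_h^{(i)})-Y_i\big)^2-\big(\bar g(s_h^{(i)},a_h^{(i)})-Y_i\big)^2.$$
Given the earlier episodes, $X_i$ has mean $m_i=d_h^{(i)}((g-\bar g)^2)$ and second moment at most $16m_i$. Also $|X_i|\le4$.

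Using $e^y\le1+y+y^2$ for $|y|\le1$, the conditional expectation of $e^{\pm X_i/32}$ is at most $\exp(\pm m_i/32+m_i/64)$. By Ville's inequality, with probability at least $1-2e^{-2\iota}$, for all $t$,
$$\frac12\sum_{i<t}m_i-64\iota\ \le\ \sum_{i<t}X_i\ \le\ \frac32\sum_{i<t}m_i+64\iota.$$
A union bound over the at most $HF^2$ triples has failure probability at most $\delta/2$.

Every $g$ has $\sum_{i<t}X_i\ge-64\iota$. A function within $\zeta$ of $\bar g$ has $\sum_{i<t}X_i\le68\iota$. Since $\beta=132\iota$, this proves (i).

Such a function exists by (1) and (4). Any passing $g$ therefore has $\sum_{i<t}X_i\le200\iota$. Hence $\sum_{i<t}m_i\le528\iota=4\beta$, which proves (ii). ∎
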